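# The noise exponent of the asymptotic DC method for sparse and low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic difference-of-convex (ADC) method of Ding, Song and Yu addresses least squares problems with a rank constraint and a cardinality constraint. Its accumulation points are known to be feasible. This paper determines how accurate they are for real positive semidefinite $n\times n$ matrices. The measurement operator is assumed injective, and the true matrix is bounded, has rank exactly $r$ and is well conditioned. The parameters satisfy explicit conditions modeled on the published schedules, and the inner iterations are run to convergence. At noise level $\nu\to0$, global minimizers have error $O(\nu)$. In contrast, the worst-case error of ADC is of order $\nu^{1/2}$ for $r=1$, $n\ge5$, and of order $\nu^{1/3}$ for $r=2$, $n\ge11$. For each fixed $r\ge3$, the best exponent is $2^{-\Theta(n)}$. The lower bounds use an isometric operator, the zero initial point and a suitable cardinality bound. In rank one, ADC has only nonstationary accumulation points on an open set of data.

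**Keywords:** Matrix recovery, Rank constraint, Cardinality constraint, Moreau smoothing, Hölder stability, Łojasiewicz inequality

## 1 Introduction

Covariance estimation and sparse phase retrieval both ask for a positive semidefinite matrix that has low rank and few nonzero entries. Given noisy measurements $b\approx\mathcal A(\bar U)$ of such a matrix, a natural estimator is a solution of
$$
\min_{U\succeq0}\ \ell(U)=\tfrac12\|\mathcal A(U)-b\|^2\quad\text{s.t.}\quad \operatorname{rank}(U)\le r,\quad \|U\|_0\le s. \tag{1.1}
$$
If $\|\mathcal A(U)\|^2\ge\omega\|U\|^2$ for all $U$ and $\|\mathcal A(\bar U)-b\|\le\nu$, every global minimizer lies within $2\nu/\sqrt\omega$ of $\bar U$.

Liu, Pong and Takeda [12] proposed to replace one constraint of such a problem by its Moreau envelope and to drive the smoothing parameter to zero. They obtain stationary accumulation points under a constraint qualification, as does the recent single-loop variant [15]. The ADC method of Ding, Song and Yu [5] smooths the cardinality constraint and penalizes the rank constraint. It solves the resulting DC programs by an inexact DC algorithm with sieving (siDCA). Under a restricted isometry condition that makes $\mathcal A$ injective, they prove that siDCA converges and that the accumulation points of ADC are feasible. Their experiments show small recovery errors. One may therefore ask how far feasibility can be strengthened toward a recovery guarantee.

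Earlier work does not appear to answer this question. Error bounds for rank-constrained sets [1, 3] control the distance to the feasible set, but not which feasible point a method selects. Limits of alternating projections are Lipschitz stable at regular intersections [11], and the intersection in (1.1) need not be regular. Nonstationary limits are known for a first-order method on bounded-rank matrices [10] and for an augmented Lagrangian method [2]. Low-rank *plus* sparse approximation can be ill posed [14]. Here the estimator (1.1) is stable, so any instability is caused by the algorithm.

We show that the first stage of ADC has error $O(\nu)$ and that the later stages can destroy this accuracy. Consider complete runs under Assumption 1, with true matrices in the class $\mathcal Z$ (all defined below). The table gives the best exponent $\alpha$ for which the accumulation points always have error $O(\nu^\alpha)$, whatever $s$ and $\mathcal A$ are.

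| Rank | Size | Best exponent |
|---|---|---|
| $r=1$ | $n\ge5$ | $1/2$ |
| $r=2$ | $n\ge11$ | $1/3$ |
| $r\ge3$ | $n\ge r+72$ | between $9^{-nr}$ and $2^{1-\lfloor (n-r-17)/55\rfloor}$ |

The lower bounds share one mechanism. Noise creates entries that displace a few tiny true entries from the selected support, and these false entries survive every iteration. As the smoothing vanishes, the displaced entries are forced to zero, which under the rank constraint requires a much larger move.

The upper bound integrates a gradient inequality along semialgebraic curves, in the manner of Kurdyka [8]. For $r\ge3$ it uses the exponent of [4], as does [3]. The example for $r\ge3$ uses von Staudt's constructions, as in Mnëv's universality theorem [13] and its version for schemes [9]. Repeated squaring in such configurations goes back to [7].

### 1.1 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for operator norms, and $\Pi_+$ for the projection onto the positive semidefinite cone. Fix $\tau\ge4$. Let $\mathcal C$ consist of the symmetric matrices with at most $s$ nonzero entries, each of modulus at most $\tau$. Put $\mathcal F=\{U\in\mathcal C:U\succeq0,\ \operatorname{rank}(U)\le r\}$ and
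$$
J_\mu(U)=\ell(U)+\frac{\operatorname{dist}^2(U,\mathcal C)}{2\mu},\qquad J_{\mu,c}(U)=J_\mu(U)+c\sum_{i>r}\lambda_i(U).
$$

A step of siDCA from $U$ chooses a nearest point $Y\in\mathcal C$ and the projector $Q$ onto $r$ leading eigenvectors of $U$. It computes
$$
V=\operatorname*{argmin}_{W\succeq0}\ \ell(W)+\frac{\|W-Y\|^2}{2\mu}+c\langle I-Q,W\rangle-\langle\Delta,W\rangle ,
$$
where the errors $\Delta$ tend to zero along the iteration. For a fixed $\kappa\in(0,1)$, the point $V$ replaces $U$ if $\|\Delta\|<(1-\kappa)\|V-U\|/(2\mu)$. Accepted steps satisfy [5, Appendix C]
$$
J_{\mu,c}(U)-J_{\mu,c}(V)\ge\frac{\kappa}{2\mu}\|V-U\|^2. \tag{1.2}
$$

**Algorithm 1** (ADC [5]).

- **Step 0.** Choose $U^0\in\mathcal F$, $\mu_t\downarrow0$ and $c_t>0$. Set $t=0$.
- **Step 1.** Let $\tilde U$ be a best approximation of $U^t$ of rank at most $r$. Start from $\tilde U$ if $J_{\mu_t}(\tilde U)\le\ell(U^0)$, and *restart* from $U^0$ otherwise.
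- **Step 2.** Decrease $J_{\mu_t,c_t}$ by siDCA. If the rank violation of the output exceeds a tolerance, enlarge the penalty and repeat.
- **Step 3.** Call the output $U^{t+1}$, increase $t$ by one and return to Step 1.

We call pass $t$ *stage* $t$. In all runs considered below, the first output in Step 2 has rank $r$, so that step is never repeated. Since $J_{\mu_t}(U^{t+1})\le\ell(U^0)$, the accumulation points of $\{U^t\}$ lie in $\mathcal C$.

A run is *exact* if $\Delta=0$ throughout. It is *complete* if each call of siDCA returns its limit, which exists by [5, Section 3.3]. Along a call we have $V-U\to0$, by (1.2) on accepted steps and by $\Delta\to0$ on rejected steps. Hence the limit $U$ satisfies
$$
N:=\nabla\ell(U)+\frac{U-Y}{\mu}+c(I-Q)\succeq0,\qquad NU=0, \tag{1.3}
$$
where $(Y,Q)$ is an accumulation point of the pairs used. It is again a nearest point and a leading projector for $U$.

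**Assumption 1.** For some $\omega>0$ and $K\ge1$, we have $\|\mathcal A(U)\|^2\ge\omega\|U\|^2$ for all symmetric $U$, and
$$
\mu_t\le K\mu_{t+1},\qquad \inf_tc_t\sqrt{\mu_t}>0,\qquad \sup_tc_t\mu_t<\infty,\qquad \mu_0^{-1}+4c_0<\omega .
$$

The schedules of [5] are $\mu_t=\mu_05^{-t}$ with $\mu_0\in\{50,100\}$ and $c_t=4^t/100$. They qualify when $\omega>0.06$.

We call $\mathcal A$ an *isometry* if $\mathcal A^*\mathcal A$ is the identity. The run then depends on $b$ only through $B=\mathcal A^*(b)$, so we may take $b=\mathcal A(B)$. The step becomes
$$
V=\frac{\mu}{1+\mu}\Pi_+(H-cI),\qquad H=B+\Delta+Y/\mu+cQ. \tag{1.4}
$$

Let $\mathcal Z$ be the set of positive semidefinite matrices of rank $r$ whose nonzero eigenvalues are at least $1$ and whose entries have modulus at most $2$. If $U$ is within $1/2$ of $\mathcal Z$, then $\lambda_r(U)\ge1/2$. Every nearest point $Y\in\mathcal C$ is then obtained by setting some entries of $U$ to zero. In particular, $Y$ retains each entry of modulus greater than $\operatorname{dist}(U,\mathcal C)$.

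If the spectra of $U,U'$ lie in $\{0\}\cup[1/2,\infty)$ and $f$ is $2$-Lipschitz on that set, expansion in the two eigenbases gives
$$
\|f(U)-f(U')\|\le2\|U-U'\|. \tag{1.5}
$$
This applies to $U^{1/2}$, to the range projector, and to $U(U+\gamma I)^{-1}$ for every $\gamma>0$.

Constants $C,C_1,\dots$ depend only on $n,r,s,\mathcal A$ and the parameters of the algorithm. The value of $C$ may change between occurrences.

## 2 An upper bound for the recovery error

From now on, set $\alpha=1/2$ for $r=1$, $\alpha=1/3$ for $r=2$, and $\alpha=9^{-nr}$ for $r\ge3$. For a symmetric set $E$ of index pairs and $X\in\mathbb R^{n\times r}$ with rows $x_i$, define
$$
\varphi_E(X)=\tfrac12\sum_{(i,j)\in E}\langle x_i,x_j\rangle^2 .
$$

**Lemma 1.** If $\|X\|^2\le3n$, then $\varphi_E(X)^{1-\alpha/2}\le C\|\nabla\varphi_E(X)\|$.

The proof is in Appendix A. Reducing $\mu$ raises the objective, so descent alone does not control infinitely many stages. We instead find a gap in the residuals of stationary points that no stage can cross. The reference matrix below need not be sparse.

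**Proposition 1.** Let Assumption 1 hold. Let $Z\in\mathcal Z$ satisfy $\|\mathcal A(Z)-b\|+\operatorname{dist}(Z,\mathcal C)\le d$, where $d>0$ is below a suitable constant, and put $h=d^\alpha$. Every complete run has the following properties.

1. $\|U^1-Z\|\le Cd$.
2. For $t\ge1$, $U^t$ has rank $r$, and every iterate $U$ of stage $t$ satisfies
$$
J_{\mu_t,c_t}(U)\le J_{\mu_t}(U^t)\le Ch^2,\qquad \operatorname{dist}(U,\mathcal C)\le Cd,\qquad\|U-Z\|\le Ch. \tag{2.1}
$$

*Proof.* Suppose that $U$ satisfies (1.3) and has rank greater than $r$. Take a unit vector $v$ in its range with $Qv=0$. Then $v^\top Nv=0$, so
$$
c\le(\|\mathcal A\|_2+\mu^{-1/2})\sqrt{2J_\mu(U)}. \tag{2.2}
$$
By Assumption 1, this is impossible at every stage when $J_\mu(U)$ is below a constant.

For statement (1), let $U$ be the limit of the first call and put $\xi=\|U-Z\|$. Then $\|U-Y\|\le\xi+d$. The Eckart–Young theorem gives $\|(I-Q)U\|\le\xi$. Since $Z\preceq Z^2$,
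$$
\langle I-Q,Z-U\rangle\le\langle I-Q,Z^2\rangle=\|(I-Q)Z\|^2\le4\xi^2 .
$$
Inserting these bounds in $\langle N,U-Z\rangle\le0$ yields
$$
\omega\xi^2-\|\mathcal A\|_2\,d\,\xi\le\xi(\xi+d)/\mu_0+4c_0\xi^2 .
$$
Thus $\xi\le Cd$ and $J_{\mu_0}(U)\le Cd^2$. It follows that $U$ has rank $r$ and equals $U^1$.

For statement (2), put $\Theta=\mu_0J_{\mu_0}(U^1)\le Cd^2$ and $R(X)=\|\mathcal A(XX^\top)-b\|$. Define
$$
\Sigma_E=\{X:\ \|X\|^2\le3n,\ \varphi_E(X)\le\Theta,\ R(X)>0,\ \nabla R(X)=-\theta\nabla\varphi_E(X)\text{ for some }\theta\ge0\}.
$$
These sets form a semialgebraic family with parameters $(b,\Theta)$. We apply semialgebraic choice, piecewise differentiability and uniform finiteness [6, Chapters 3, 6, 7]. The sets $R(\Sigma_E)$ split into points and open intervals, at most $N_0$ in total, with $N_0$ independent of $(b,\Theta)$. On each interval there is a $C^1$ curve $X(w)\in\Sigma_E$ with $R(X(w))=w$.

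Differentiation gives $1=-\theta\,(\varphi_E\circ X)'$. Hence $\varphi_E\circ X$ is positive and decreasing. Since $\|\nabla R\|\le C$, Lemma 1 gives $\theta\le C\varphi_E^{\alpha/2-1}$, and therefore
$$
1\le-C\,(\varphi_E^{\alpha/2}\circ X)' .
$$
Each interval thus has length at most $C\Theta^{\alpha/2}\le C_1h$.

Next let $U=XX^\top$ have rank $r$, lie within $1/2$ of $Z$, and satisfy (1.3) and $\mu J_\mu(U)\le\Theta$. Let $E$ be the zero set of $Y$. Multiplying (1.3) by $X$ gives
$$
\nabla(R^2/2)+\nabla\varphi_E/\mu=0 .
$$
So either $R(X)=0$ or $X\in\Sigma_E$. Lemma 1 also gives $\varphi_E/\mu\le Ch\|\nabla\varphi_E\|/\mu\le ChR$. After enlarging $C_1$,
$$
J_\mu(U)\le R(X)^2/2+C_1hR(X). \tag{2.3}
$$

Write $R_t=\|\mathcal A(U^t)-b\|$. We may assume $C_1\ge2$ and $R_1\le C_1h$. Set $\Lambda=\sqrt{K(1+2C_1)}>2$ and consider the intervals
$$
(\Lambda^jC_1h,\ \Lambda^{j+1}C_1h],\qquad 0\le j\le2N_0 .
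$$
Each piece of the sets $R(\Sigma_E)$ meets at most two of them. Hence one of them, say $(u,\Lambda u]$, misses every $R(\Sigma_E)$. Note that $C_1h\le u\le Ch$.

We claim that $U^t$ has rank $r$, that $R_t\le u$, and that $\mu_{t-1}J_{\mu_{t-1}}(U^t)\le\Theta$. This holds for $t=1$. Assume it for $t$. Injectivity gives $\|U^t-Z\|\le Ch\le1/2$ for small $d$. By (2.3) and the monotonicity of $\mu J_\mu$ in $\mu$,
$$
J_{\mu_t}(U^t)\le KJ_{\mu_{t-1}}(U^t)\le(\Lambda u)^2/2,\qquad \mu_tJ_{\mu_t}(U^t)\le\Theta .
$$
A restart can only lower the starting value, so (1.2) yields (2.1). By (2.2), the limit has rank $r$ and is $U^{t+1}$. It satisfies $\mu_tJ_{\mu_t}(U^{t+1})\le\Theta$ and $R_{t+1}\le\Lambda u$. As $R_{t+1}$ is zero or belongs to some $R(\Sigma_E)$, we get $R_{t+1}\le u$. ∎

Taking $Z=\bar U$ and $d=\nu$ gives the recovery guarantee.

**Theorem 2.** Let Assumption 1 hold, let $\bar U\in\mathcal F\cap\mathcal Z$, and let $\|\mathcal A(\bar U)-b\|\le\nu$ with $\nu$ sufficiently small. Every complete run satisfies
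$$
\|U^1-\bar U\|\le C\nu,\qquad \sup_{t\ge1}\|U^t-\bar U\|\le C\nu^\alpha .
$$

**Remark 1.** In the setting of Proposition 1, a run with $U^0=0$ never restarts, because $Ch^2<\ell(0)$ for small $d$.

## 3 Loss of weak coordinates in rank one

In this section $\mathcal A$ is an isometry, $r=1$, and $s=2l+1$ with $2\le l\le n-1$. Write
$$
B=\begin{pmatrix}\beta&g^\top\\ g&D\end{pmatrix},\qquad m=\min_j|g_j|,\quad M=\max_j|g_j|,\quad\eta=\|D\|_2+m .
$$
We consider the open set of data defined by
$$
3/4<\beta<2,\qquad 24\max\{M^2,\ \eta\|g\|\}<m. \tag{3.1}
$$
These conditions imply $\eta<1/24$ and $\|g\|<1/24$. After changing the signs of coordinates, we may assume $g>0$.

Put $\chi=m/(6M)$, and let $y_{(l)}$ denote the $l$-th largest coordinate of $y$. Define the compact set
$$
\mathcal T=\Big\{U=a\tbinom1y\tbinom1y^{\!\top}:\ a\ge0,\ \|U\|\le3,\ 0\le y\le3g,\ y_{(l)}\ge\chi\|y\|_\infty\Big\}.
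$$

**Lemma 2.** Assume (3.1). For every $\mu>0$, $c\ge2\eta$ and $\|\Delta\|\le m/4$, the step (1.4) maps $\mathcal T\setminus\{0\}$ into itself.

*Proof.* We have $\|y\|_\infty\le3M<\chi$. If $y\ne0$, then $1>y_{(l)}>\|y\|_\infty^2$, so the $s$ largest entries of $U$ lie in its first row and column. In all cases,
$$
Y=a\begin{pmatrix}1&y_S^\top\\ y_S&0\end{pmatrix},
$$
where $y_S$ retains a set $S$ of $l$ largest coordinates of $y$.

Let $\beta',g',D'$ be the blocks of $B+\Delta$. Put $c'=c/(1+\|y\|^2)\ge\eta$ and $\varrho=3\|g\|<1/8$. The lower diagonal block of $H$ is $D'+c'yy^\top$, whose spectral norm is at most $\eta+c'\|y\|^2\le c$. Interlacing gives $\lambda_2(H)\le c$. The Rayleigh quotient at $(1,y)$ gives $\lambda:=\lambda_1(H)>c$. Thus $V$ has rank one, and
$$
\|V\|\le\frac{\mu\|B+\Delta\|_2+\|Y\|}{1+\mu}\le3 .
$$

Since $\lambda\ge H_{11}=\beta'+a/\mu+c'$ exceeds the norm of the lower block, the leading eigenvector has the form $(1,z)$, with
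$$
\|z\|\le\frac{2\|g\|+(a/\mu+c')\varrho}{\beta'-\eta+a/\mu+c'(1-\varrho^2)}\le2\varrho .
$$
Hence $\|D'z\|\le m/4$, and $\tilde g=g'+D'z$ satisfies $g/2\le\tilde g\le3g/2$. The lower rows of the eigenvalue equation read
$$
\lambda z=\tilde g+(a/\mu)y_S+c'(1+y^\top z)y .
$$
As $1+y^\top z>0$, we get $z\ge0$. The first row then gives $\lambda\ge\beta'+a/\mu+c'(1+y^\top z)$. Consequently,
$$
z=\theta_0\tilde g/\beta'+\theta_1y_S+\theta_2y,\qquad\theta_i\ge0,\quad\theta_0+\theta_1+\theta_2\le1 .
$$
Since $\beta'\ge1/2$, this proves $z\le3g$. For $j\in S$ it also gives
$$
z_j\ge\frac{\theta_0m}{2\beta'}+(\theta_1+\theta_2)\chi\|y\|_\infty\ge\chi\Big(\frac{3\theta_0M}{2\beta'}+(\theta_1+\theta_2)\|y\|_\infty\Big)\ge\chi\|z\|_\infty .\qquad∎
$$

**Theorem 3.** Assume (3.1), and let $\|\Delta\|\le m/4$ at every step. Suppose that one of the following holds.

1. $U^0=ae_1e_1^\top$ with $0<a\le3$, and $c_t\ge2\eta$. The sequence $\mu_t\downarrow0$ and the stopping tolerances are arbitrary.
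2. $U^0=0$, Assumption 1 holds, the run is complete, and $\|B-e_1e_1^\top\|$ is below a suitable constant.

Then every accumulation point of $\{U^t\}$ is a multiple of $e_1e_1^\top$. It is nonstationary: $\ell$ has a negative derivative along a smooth feasible curve starting there.

*Proof.* In case (1), Lemma 2 keeps all iterates in $\mathcal T\setminus\{0\}$, even after restarts.

In case (2), we have $c_t\ge2\eta$ because $\inf_tc_t>0$. Apply Proposition 1 with $Z=e_1e_1^\top$. There are no restarts, and $U^1=a(1,y)(1,y)^\top$ with $\|U^1\|\in[1/2,3/2]$. Multiplying (1.3) by $(1,y)$ gives
$$
\|U^1\|\,(1+\vartheta_j/\mu_0)\,y_j=(g+Dy)_j\qquad\text{for some }\vartheta_j\in[0,1].
$$
It follows that $\|y\|\le3\|g\|$, and then that $g/2\le g+Dy\le3g/2$. As $\mu_0>1$, we obtain $0\le y\le3g$ and $\min_jy_j\ge\chi\|y\|_\infty$. Thus $U^1\in\mathcal T\setminus\{0\}$, and Lemma 2 applies to all later steps.

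An accumulation point therefore lies in $\mathcal T\cap\mathcal C$. A matrix of $\mathcal T$ with $a>0$ and $y\ne0$ has at least $(l+1)^2>s$ nonzero entries. So the point equals $ae_1e_1^\top$ for some $a\in[0,3]$.

If $a>0$, the feasible curve $a(e_1+we_2)(e_1+we_2)^\top$ gives the derivative $-2ag_1<0$ at $w=0$. If $a=0$, the curve $we_1e_1^\top$, $w\ge0$, gives $-\beta<0$. ∎

**Corollary 4.** Let $k\ge3$ be odd, $s=k^2$ and $n\ge(k^2+1)/2$. Let $\bar U=\bar x\bar x^\top$, where $\bar x=(1,\delta,\dots,\delta,0,\dots,0)$ has $k$ nonzero coordinates and $\delta>0$. Consider exact complete runs from $U^0=0$ under Assumption 1.

1. For every small $\nu$, there are $\delta$ and noise of norm at most $\nu$ for which all accumulation points have error at least $\sqrt\nu/C$.
2. Let the noise be $\sigma$ times a standard Gaussian vector, and let $\delta\to0$ with $\sigma/\delta\to0$ and $\delta^2/\sigma\to0$. With probability tending to one, all accumulation points are multiples of $e_1e_1^\top$ and have error at least $2\delta$. Global minimizers have error $O(\sigma)$ in probability.

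*Proof.* Every multiple of $e_1e_1^\top$ is at distance at least $2\delta$ from $\bar U$, so by Theorem 3 it suffices to verify (3.1).

For statement (1), replace the zeros in the first row and column of $\bar U$ by $25\delta^2$. The noise has norm $O(\delta^2)$. For small $\delta$ we have $m=25\delta^2$, $M=\delta$ and $\eta\|g\|=O(\delta^3)$.

For statement (2), the ratios $\sigma/m$, $\eta/\sigma$ and $\|g\|/\delta$ are bounded in probability. Hence $M^2/m\to0$, $\eta\|g\|/m\to0$ and $B\to e_1e_1^\top$ in probability. ∎

Thus ADC erases coordinates that lie far above the noise level.

**Remark 2.** Step 1 guarantees $\ell(U^t)\le\ell(U^0)$, so the loss disappears if $U^0$ is feasible and already $O(\nu)$-accurate. In rank one, Theorem 2 supplies such a point. Write $U^1=xx^\top$ and keep the $\lfloor\sqrt s\rfloor$ coordinates of $x$ of largest modulus. This moves $x$ by at most $\min_\pm\|x\pm\bar x\|=O(\nu)$.

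## 4 Lower bounds for higher rank

In this section $\mathcal A$ is an isometry, Assumption 1 holds, and runs are exact, complete and start from $U^0=0$. The data satisfy $B\in\mathcal Z$ and $\operatorname{dist}(B,\mathcal C)\le d$ with $d$ small. Proposition 1 applies with $Z=B$ and $h=d^\alpha$. By an *iterate* we mean one from a stage $t\ge1$.

The false entries will be much smaller than $h$, so (2.1) does not protect them. We need a relative estimate. Fix $e\in\mathbb R^n$, and call $U$ *covered* if
$$
|U_{ij}|>\operatorname{dist}(U,\mathcal C)\qquad\text{for all } i \text{ and all } j \text{ in the support of } e .
$$
For such $U$, every nearest point $Y\in\mathcal C$ satisfies $Ye=Ue$.

**Lemma 3.** Every iterate has rank $r$. If $U^1$ and all iterates preceding an iterate $U$ are covered, then
$$
\|(U-B)e\|\le Ch\|Be\|,
$$
where $C$ does not depend on $B$, $e$ or $U$.

The proof is in Appendix B.

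### 4.1 Rank two

**Theorem 5.** Let $r=2$, $n\ge11$ and $s=n^2-12$. For every small $\nu$, there are $\bar U\in\mathcal F\cap\mathcal Z$, noise of norm at most $\nu$, and a run whose accumulation points all have error at least $\nu^{1/3}/C$. The only choice imposed on the run is that ties are broken symmetrically.

*Proof.* Let $\vartheta>0$ be a small constant and $C_2$ a large constant, both chosen below. For small $\delta>0$, put $d=2\vartheta\delta^3$ and $\eta=C_2d$. Define plane vectors $v_1,\dots,v_4$ with lengths $1,\delta,\delta,1$ and polar angles
$$
\frac\pi6,\qquad\frac{2\pi}3,\qquad\frac\pi6+\vartheta\delta,\qquad\frac{2\pi}3+\vartheta\delta .
$$
Let $v_5,\dots,v_8$ be their reflections in the horizontal axis. Set
$$
v_9=(1,\eta),\qquad v_{10}=(1,-\eta),\qquad v_{11}=\dots=v_n=(0,1).
$$
Let $B$ be the Gram matrix of these vectors, and let $\bar U$ be the Gram matrix obtained with $\eta=0$. Then
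$$
B_{12}=B_{34}=0,\qquad B_{23}=\delta^2\sin\vartheta\delta,\qquad B_{14}=-\sin\vartheta\delta,
$$
and likewise for the indices $5,\dots,8$. Hence $B\in\mathcal Z$, $\operatorname{dist}(B,\mathcal C)\le d$, $\bar U\in\mathcal F\cap\mathcal Z$ and $\|B-\bar U\|\le C\eta$.

Call the edges of the cycles $1234$ and $5678$ *cycle pairs*. Call $\{9,j\}$ and $\{10,j\}$ with $j\ge11$ *noise pairs*. All other entries, including the diagonal ones, satisfy $|B_{ij}|\ge0.4\|v_i\|\|v_j\|$.

By (1.5) and (2.1), every iterate has $\|U^{1/2}-B^{1/2}\|\le Ch$. Since $\|v_i\|\ge\delta$ and $h/\delta=(2\vartheta)^{1/3}$, this gives $|U_{ij}-B_{ij}|\le C\vartheta^{1/3}\|v_i\|\|v_j\|$. Fix $\vartheta$ so small that
$$
|U_{ij}|\ge\delta^2/4\qquad\text{outside the cycle pairs and noise pairs.} \tag{4.1}
$$
For small $\delta$, these entries exceed $\operatorname{dist}(U,\mathcal C)\le Cd$.

Let $T$ be the signed permutation that exchanges $i$ with $i+4$ for $i\le4$, exchanges $9$ with $10$, and negates the coordinates $j\ge11$. Call $U$ *invariant* if $TUT^\top=U$. The matrix $B$ is invariant. We take $e=e_9-e_{10}$.

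First consider $U=U^1$. Since $\|U-B\|\le Cd$, it is covered if $C_2$ is large. For small $\delta$, its nearest point in $\mathcal C$ vanishes exactly on the pairs $12,23,34,56,67,78$. Let $P$ denote restriction to these twelve positions and put $F=U-B+PU/\mu_0$. Then $\|F\|\le Cd$, and (1.3) gives $FQ=0$.

The same relations hold for $U'=TUT^\top$, with $F'=U'-B+PU'/\mu_0$ and $Q'=TQT^\top$. Since $U'\preceq2U'^2$,
$$
|\langle F,U'\rangle|\le\|F\|_2\langle I-Q,U'\rangle\le Cd\|(I-Q)U'\|^2\le Cd\|U-U'\|^2 .
$$
The same bound holds for $\langle F',U\rangle$. Therefore
$$
\|U-U'\|^2\le\langle F-F',U-U'\rangle=-\langle F,U'\rangle-\langle F',U\rangle\le Cd\|U-U'\|^2 ,
$$
so $U^1$ is invariant.

Now let $U$ be an invariant iterate whose predecessors are covered. For $j\ge11$ we have $U_{j,10}=-U_{j,9}$ and $(Be)_j=2\eta$. Since $\|Be\|\le C\eta$, Lemma 3 gives
$$
|U_{j,9}|=|U_{j,10}|\ge\eta/2. \tag{4.2}
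$$
For large $C_2$, (4.1) and (4.2) show that $U$ is covered. A nearest point in $\mathcal C$ then deletes the twelve smallest of the sixteen cycle entries. These entries form four invariant groups of four equal entries. Deleting the three smallest groups gives an invariant $Y$, and the next iterate is invariant by (1.4). Invariance also passes to limits. By induction, (4.2) holds throughout the run.

An accumulation point $U$ has at least twelve zero entries. By (4.1) and (4.2), all of them lie on cycle pairs, so one cycle has three zero edges. The Gram vectors of $U$ are nonzero and lie in a plane, which forces the fourth edge to vanish too. Hence $U_{14}=0$ or $U_{58}=0$, and $\|U-\bar U\|\ge\sin\vartheta\delta$. The noise has norm $O(\delta^3)$, so we may take $\delta$ proportional to $\nu^{1/3}$. ∎

### 4.2 Rank three and above

From rank three on, a zero pattern can encode repeated squaring. The following lemma is proved in Appendix C.

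**Lemma 4.** Let $r\ge3$, $L\ge1$ and $n\ge55L+r+17$. There are unit vectors $v_1(\delta),\dots,v_{n-1}(\delta)\in\mathbb R^r$, smooth in $\delta$ near $0$ and containing a fixed orthonormal basis, whose Gram matrix $G(\delta)$ has the following properties.

1. Every zero entry of $G(0)$ remains zero in $G(\delta)$, except for one symmetric pair of size $O(\delta^{2^L})$.
2. If $G'\succeq0$, $\operatorname{rank}(G')\le r$ and $\|G'\|_0\le\|G(0)\|_0$, then $\|G'-G(\delta)\|\ge|\delta|/C$.

**Theorem 6.** Let $r\ge3$ and $L=\lfloor(n-r-17)/55\rfloor\ge1$. There is a cardinality bound $s$ with the following property. For every small $\nu$, there are $\bar U\in\mathcal F\cap\mathcal Z$ and noise of norm at most $\nu$ such that every accumulation point $U$ of every run satisfies
$$
\|U-\bar U\|\ge\nu^{2^{1-L}}/C .
$$

*Proof.* Put $s=\|G(0)\|_0+2n-1$. Fix a unit vector $w$ that is orthogonal to none of the $v_i(0)$. Let $B$ be the Gram matrix of $v_1(\delta),\dots,v_{n-1}(\delta),\eta w$, and let $\bar U$ be the one obtained with $\eta=0$.

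For small $\eta$, Lemma 4(1) gives $\bar U\in\mathcal F\cap\mathcal Z$, $B\in\mathcal Z$ and $\operatorname{dist}(B,\mathcal C)\le d:=C_3\delta^{2^L}$. Take $\eta=C_4\sqrt d$ with $C_4$ large, and $e=e_n$.

We have $|B_{in}|\ge\eta/C$ for $i<n$, $B_{nn}=\eta^2$ and $\|Be\|\le\sqrt n\,\eta$. Since $\|U^1-B\|\le Cd$, the matrix $U^1$ is covered. If the predecessors of an iterate $U$ are covered, Lemma 3 and positive semidefiniteness give, for small $\delta$,
$$
|U_{in}|\ge\eta/C\quad(i<n),\qquad U_{nn}\ge U_{1n}^2/U_{11}\ge\eta^2/C .
$$
Here $C$ is independent of $C_4$. For large $C_4$, these bounds exceed $\operatorname{dist}(U,\mathcal C)$, so $U$ is covered. By induction, the bounds hold for all iterates.

An accumulation point therefore has $2n-1$ nonzero entries in its last row and column. Its leading block has at most $\|G(0)\|_0$ nonzero entries, and Lemma 4(2) gives an error of at least $|\delta|/C$. The noise has norm $\|B-\bar U\|=O(|\delta|^{2^{L-1}})$, so we may take $\delta$ proportional to $\nu^{2^{1-L}}$. ∎

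## 5 Conclusion

For complete runs under Assumption 1 and true matrices in $\mathcal F\cap\mathcal Z$, the feasibility theorem of [5] extends to a Hölder recovery guarantee. The best exponent is $1/2$ in rank one ($n\ge5$), $1/3$ in rank two ($n\ge11$), and $2^{-\Theta(n)}$ for each fixed higher rank. Without further hypotheses, that theorem cannot be extended to stationarity or to an error proportional to the noise, even for an isometry.

The constant in $2^{-\Theta(n)}$ remains undetermined. The nonnegative and Hermitian versions of ADC are not treated here, nor are the noninjective operators used in the experiments of [5].

## Appendix A. Proof of Lemma 1

Write $\varphi=\varphi_E$. Euler's identity $\langle\nabla\varphi,X\rangle=4\varphi$ settles the case where $\varphi$ is bounded away from zero. So let $\varepsilon=\max_{(i,j)\in E}|\langle x_i,x_j\rangle|>0$ be small. Note that $\varepsilon^2\le2\varphi\le n^2\varepsilon^2$.

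**Case $r=1$.** Take a maximizing pair with $|x_i|\le|x_j|$. Then $|x_i|\le\sqrt\varepsilon$ and $x_i\partial_i\varphi\ge\varepsilon^2$. Hence $\|\nabla\varphi\|\ge\varepsilon^{3/2}$.

**Case $r=2$.** Call $(i,j)\in E$ *heavy* if $\|x_i\|\|x_j\|\ge\varepsilon^{2/3}$, and *light* otherwise. Heavy pairs have $i\ne j$. Let $\varepsilon'$ be the largest value of $|\langle x_i,x_j\rangle|$ over light pairs, or zero if there are none. It suffices to find a velocity of norm $O(\varepsilon^{1/3})$ along which $\varphi$ has derivative at least $\varepsilon^2/C$.

If $\varepsilon'>\varepsilon/(16n^3)$, give each row with $\|x_i\|<\varepsilon^{1/3}$ the velocity $x_i$ and keep the other rows fixed. No term of $\varphi$ decreases, and every light pair contains a moving row. The derivative is at least $\varepsilon'^2$.

Otherwise the maximum $\varepsilon$ is attained on a heavy pair. On heavy pairs the polar angles satisfy
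$$
\theta_i-\theta_j\equiv\pi/2+d_{ij}\pmod\pi,\qquad d_{ji}=-d_{ij},\qquad|d_{ij}|\le2\varepsilon^{1/3}.
$$
The sum of the $d_{ij}$ around a simple cycle of heavy pairs is a small multiple of $\pi/2$, so it is zero. Thus $d_{ij}=\psi_i-\psi_j$ for some numbers with $|\psi_i|\le2n\varepsilon^{1/3}$.

Rotate each $x_i$ with angular velocity $\psi_i$. A heavy pair contributes
$$
\|x_i\|^2\|x_j\|^2\,d_{ij}\sin d_{ij}\cos d_{ij}\ge\tfrac12\langle x_i,x_j\rangle^2
$$
to the derivative. A light pair contributes at least $-4n\varepsilon\varepsilon'$. The total is at least $\varepsilon^2/2-4n^3\varepsilon\varepsilon'\ge\varepsilon^2/4$.

**Case $r\ge3$.** Let $f$ be a polynomial of degree $q\ge2$ in $p$ variables. By [4, Theorem 4.2], near any critical point at which $f$ vanishes,
$$
|f|^{1-1/(q(3q-3)^{p-1})}\le C\|\nabla f\| .
$$
Apply this with $q=4$ and $p=nr$ at the zeros of $\varphi$ in the ball, and use compactness. ∎

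## Appendix B. Proof of Lemma 3

Fix a stage with parameters $(\mu,c)$, and let $U$ be an iterate of rank $r$. For a unit vector $v\in\ker U$, the matrix $H$ in (1.4) satisfies
$$
v^\top Hv\le\|B-U\|+\|Y-U\|/\mu\le Ch(1+\mu^{-1/2})<c .
$$
So the next iterate $U_+$ has rank at most $r$, and exactly $r$ by (2.1). Each stage starts at rank $r$, so this proves the first claim.

Put $\gamma=\mu c$, which is bounded by Assumption 1. Let $Q_B$ be the range projector of $B$, and define
$$
\Gamma=U(U+\gamma I)^{-1},\qquad w_*=(B+\gamma Q_B)e,\qquad z=(U+\gamma Q)e-Qw_* .
$$
Define $\Gamma_B$ in the same way from $B$, and use the subscript $+$ for quantities belonging to $U_+$. We have $\Gamma_Bw_*=Be$ and $\|w_*\|\le(1+\gamma)\|Be\|$. Moreover, $g_0Q\preceq\Gamma\preceq Q$ for a constant $g_0>0$. By (1.5), both $\|Q-Q_B\|$ and $\|\Gamma-\Gamma_B\|$ are at most $Ch$.

The vector $z$ lies in the range of $Q$, and
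$$
\Gamma z=(U-B)e+(\Gamma_B-\Gamma)w_* .
$$
Up to a change of constant, the desired estimate is therefore equivalent to $\|z\|\le Ch\|Be\|$.

The first iterate of the stage satisfies (1.3) for the previous parameters, with $Ye=Ue$. For $U^1$ this holds because it is covered. For later stages it follows by passing to the limit along covered iterates. Hence $QNe=0$ reads $Ue=QBe$, and
$$
\|(U-B)e\|=\|(Q-Q_B)Be\|\le Ch\|Be\| .
$$
In particular, the constants do not accumulate from one stage to the next.

Within the stage, (1.4) gives $(1+\mu)U_++\gamma Q_+=Q_+(\mu B+Y+\gamma Q)$. Apply this identity to $e$ and use $Ye=Ue$. Rearranging yields
$$
(I+\mu\Gamma_+)z_+=Q_+z-Q_+(I-Q)w_*+\mu Q_+(\Gamma_B-\Gamma_+)w_* .
$$
Here $Q_+(I-Q)w_*=(Q_+-Q)(Q_B-Q)w_*$. Using (1.5) again,
$$
(1+g_0\mu)\|z_+\|\le\|z\|+Ch\|Be\|\,(\|U_+-U\|+\mu).
$$
Number the iterates of the stage as $U_0,U_1,\dots$. Then
$$
\|z_k\|\le\|z_0\|+Ch\|Be\|\sum_{j<k}(1+g_0\mu)^{j-k}\,(\|U_{j+1}-U_j\|+\mu).
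$$
The weights sum to at most $1/(g_0\mu)$, and so do their squares. By (1.2) and (2.1), $\sum_j\|U_{j+1}-U_j\|^2\le C\mu h^2$. The Cauchy–Schwarz inequality bounds the last sum by a constant. ∎

## Appendix C. Proof of Lemma 4

**The equations.** Consider
$$
\begin{gathered}
p_i+p_i=a_i,\qquad a_i+a_i=q_i,\qquad p_i+b_i=f_i,\\
b_ib_i=a_{i+1},\qquad q_if_i=b_{i+1}\qquad(0\le i<L),
\end{gathered}\tag{C.1}
$$
together with the final equation $a_L+b_L=0$. The relations (C.1) imply $a_{i+1}+b_{i+1}=(a_i+b_i)^2$.

Solve (C.1) with $a_0=5$ and $b_0=-5+\delta$. Then $a_L+b_L=\delta^{2^L}$. At $\delta=0$ we have $a_i=5^{2^i}$ and $(b_i,p_i,q_i,f_i)=(-1,\frac12,2,-\frac12)\,a_i$. So the $5L+2$ variables take distinct values, all different from $0$ and $1$.

**The configuration.** On the line at infinity of the plane, mark the points whose slopes are these variables and $0,1,\infty$. To each of the $5L+1$ equations attach four vertices $P_1,\dots,P_4$ and their six connecting lines, called sides.

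| Operation | $P_1,P_2,P_3,P_4$ | Slopes of sides $12,13,14,23,24,34$ |
|---|---|---|
| $x+y$ | $(0,0),(1,0),(1,x),(0,-y)$ | $0,\ x,\ \infty,\ \infty,\ y,\ x+y$ |
| $xy$ | $(1,0),(1/x,0),(0,-1),(0,-y)$ | $0,\ 1,\ y,\ x,\ xy,\ \infty$ |

No three vertices of a quadrangle are collinear. Translate the quadrangles by fixed generic vectors, so that at $\delta=0$ no vertex of one lies on a side of another. The incidences at $\delta=0$ are then exactly the following: each side contains its two vertices and one marked point, and the line at infinity contains all marked points.

All these incidences persist for small $\delta$, with one exception. Side $34$ of the final quadrangle has slope $\delta^{2^L}$ instead of $0$.

**The vectors.** The configuration has $55L+16$ points and lines, counting the line at infinity. In homogeneous coordinates, represent a point $p$ by $Wp$ and a line $l$ by $W^{-\top}l$, where $W\in GL_3(\mathbb R)$ is fixed. Incidence becomes orthogonality. For generic $W$, no two point vectors and no two line vectors are orthogonal at $\delta=0$.

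Normalize the vectors and embed $\mathbb R^3$ in $\mathbb R^r$. Append a fixed orthonormal basis whose first three members span $\mathbb R^3$ and are not orthogonal to any configuration vector at $\delta=0$. Repeat its first member until there are $n-1$ vectors. This proves statement (1).

**Rigidity.** For statement (2), it suffices to treat $G'$ in a fixed small neighborhood of $G(0)$. Then $G'$ has the same support as $G(0)$. Choose Gram vectors for $G'$ in $\mathbb R^r$. The configuration vectors are orthogonal to $r-3$ nonzero, mutually orthogonal vectors, so they lie in a three-dimensional space. They define a plane configuration with the same incidences and nonincidences. In particular, the marked points are distinct, and so are the vertices of each quadrangle.

Choose projective coordinates in which the line through the marked points is at infinity and the three reference points have slopes $0,1,\infty$.

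After a translation, an addition quadrangle has vertices $(0,0),(w,0),(w,wx),(0,-wy)$ with $w\ne0$. Its side $34$ has slope $x+y$. A multiplication quadrangle has, after a translation, vertices $(x_1,0),(x_2,0),(0,-y_1),(0,-y_2)$. Its four oblique sides have slopes $y_j/x_i$, with $y_1/x_1=1$. So the slope of side $24$ is the product of the slopes of sides $23$ and $14$.

The marked slopes therefore satisfy (C.1) and $a_L+b_L=0$. This forces $a_0+b_0=0$.

Finally, fix a horizontal side $l_0$ and a vertical side $l_\infty$, and let $o$ be the reference point of slope $1$. The slope of a marked point $p$, other than the point of slope $\infty$, is recovered from the Gram matrix as
$$
\frac{G_{l_0,p}\,G_{l_\infty,o}}{G_{l_\infty,p}\,G_{l_0,o}} .
$$
Thus $a_0+b_0$ is a rational function $\Phi$ of the entries and is Lipschitz near $G(0)$. Since $\Phi(G(\delta))=\delta$ and $\Phi(G')=0$, we obtain $|\delta|\le C\|G'-G(\delta)\|$. ∎
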